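# Testing the graph structure of an Ising model: linearly many edges can hide at low temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to decide whether data come from a given Ising model on $p$ nodes, or from a model whose graph differs in at least $s$ edges. Gangrade, Nazer and Saligrama conjectured that the answer scales as $\log(1+p^2/s^2)$. A change of linearly many edges could then be detected from a constant number of samples, whereas learning the graph takes order $\log p$. For fixed bounds on degrees and weights, we prove the conjecture throughout the tree uniqueness region and disprove it at low temperature. The counterexample is a family of bounded-degree models, each with at least $p/4$ strong edges, that no test can distinguish from independent fair coins using $c\log p$ samples. Deleted edges cannot be hidden in this way: at every temperature, two samples detect the deletion of $C\sqrt p$ edges.

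## 1 Introduction

The graph of an Ising model records which variables interact directly, and its estimation is well understood. When degrees are bounded and edge weights are bounded above and below, order $\log p$ samples are necessary and sufficient (Santhanam & Wainwright, 2012; Klivans & Meka, 2017). Often a reference model is already available, and one only asks whether the network has changed substantially. This one-bit question could be much cheaper than estimation.

Several works study tests for Ising models. Daskalakis et al. (2019) test identity and independence in symmetrized Kullback–Leibler divergence. Bezáková et al. (2019) prove computational hardness of identity testing at low temperature. Neykov & Liu (2019) test combinatorial properties of the graph.

Testing against a change of $s$ edges was studied by Gangrade et al. (2020). They prove a lower bound of order $\log(1+p/s^2)$, so small changes are as costly to detect as the graph is to learn. They give cheaper tests for large changes in three classes with uniform weights: trees, forests under deletions, and high-temperature ferromagnets under deletions. For the general class they conjecture that $p/s^2$ should be replaced by $p^2/s^2$ (their Section 3.1). They also ask whether large deletions are easy to detect in that class.

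**Contribution.** We settle the conjecture, and the answer depends on the temperature. Our main result is that it fails at low temperature. Order $\log p$ samples are needed even when the reference graph is empty and the alternative has $p/4$ edges, a case in which the earlier lower bounds are constant. The new bound is information-theoretic and tight. In the tree uniqueness region we prove the conjectured rate, with an efficient test. For fixed degree and weight bounds, we also answer the question on deletions positively.

**Organization.** Section 2 defines the problem. Section 3 describes the test and the building blocks of the counterexample. Section 4 states the results and outlines their proofs, which are given in full in the Appendix.

## 2 The structural testing problem

A symmetric matrix $\theta$ with zero diagonal defines the Ising model
$$P_\theta(x)\propto\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^p .$$
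Its graph $G(P_\theta)$ is the set of pairs with $\theta_{ij}\ne0$. Writing $\theta_i$ for the $i$-th row, we have $\mathbb E[x_i\mid x_{-i}]=\tanh(\theta_i\cdot x)$. Let $\mathcal I$ be the class of models with maximum degree at most $d$ and $\alpha\le|\theta_{ij}|\le\beta$ on every edge. It contains the uniform distribution $U$, whose graph is empty.

A test knows $P\in\mathcal I$ and receives $n$ independent samples $x^1,\dots,x^n$. Its risk is its probability of rejecting under $P$, plus its largest probability of accepting under a model $Q\in\mathcal I$ with $|G(P)\triangle G(Q)|\ge s$. Let $n^*(s)$ be the least $n$ for which every $P\in\mathcal I$ admits a test of risk at most $1/4$. For fixed $d,\alpha,\beta$ and $s\le p/8$, the conjecture of Gangrade et al. (2020) reads
$$n^*(s)\asymp\log(1+p^2/s^2).\tag{1}$$

The *column* of a node $v$ is $(x_v^1,\dots,x_v^n)\in\Omega=\{-1,1\}^n$. We put $K=2^n$ and $\chi_S(\omega)=\prod_{t\in S}\omega_t$ for $S\subseteq[n]$. For a list of columns, $F_S$ denotes the sum of $\chi_S$ over the list.

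## 3 Methodology

### 3.1 A test built on node-wise scores

Let $P=P_\theta$. For each ordered pair $e=(i,j)$ of distinct nodes, set
$$y_e(x)=\tfrac12\,x_j\big(x_i-\tanh(\theta_i\cdot x)\big)\in[-1,1].$$
Up to scaling, these are the scores of the node-wise conditional likelihood (Besag, 1975; Ravikumar et al., 2010). They have mean zero under $P$. Put $\psi=\cosh^{-2}(\beta d)$, $\lambda=\psi^2\alpha/(400d)$, and
$$\Phi_e=\prod_{t=1}^n\big(1+\lambda y_e(x^t)\big)+\prod_{t=1}^n\big(1-\lambda y_e(x^t)\big)-2 .$$
With $\Lambda=\Lambda(d,\beta)$ the constant of Lemma 7, the test rejects when
$$\sum_e\Phi_e>\tau:=20\sqrt\Lambda\;p\,\exp(11\lambda^2n).\tag{2}$$
The statistic imitates the averaged likelihood ratios of sparse signal detection (Ingster, 1997). It is computed in $O(np^2)$ operations and does not depend on $s$.

### 3.2 A model that imitates independent coins

If the nodes are relabeled at random, a test sees only the multiset of columns. We will show that, for $n\le c\log p$, only the means and covariances of the sums $F_S$ then matter.

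For independent coins, each node contributes $1$ to the variance of $F_S$. An isolated edge with correlation $\rho$ contributes an excess $2\rho^{|S|}$. In contrast, a spin with mean $\pm m$, conditionally on a global phase, contributes only $1-m^{2|S|}$. If the conditional means cancel exactly, this deficit can offset the excess.

The difficulty is that there is no external field. Biased spins must be sustained by edges, and the correlations created by those edges must also be cancelled, for all $|S|$ at once. We sustain the bias with noisy majority gates, as in reliable computation and broadcasting (von Neumann, 1956; Makur et al., 2020), and obtain the cancellation by randomizing the gates.

Throughout, $R\ge2^{10}$ is an integer and $\kappa=\eta^{1/4}$. The parameter $\eta>0$ is smaller than a suitable absolute constant and satisfies $\kappa\le R^{-10}$.

**Gates.** A *gate* of strength $b\ge1$ with parents $y_1,y_2,y_3$ is a new spin $x$ drawn with probability proportional to $e^{bx(y_1+y_2+y_3)}$. We have
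$$\log\cosh\big(b(y_1+y_2+y_3)\big)=\text{const}+J(b)(y_1y_2+y_1y_3+y_2y_3),\tag{3}$$
where $J(b)=\frac14\log(\cosh 3b/\cosh b)\in[b/4,b/2]$. Adding a gate to an Ising model therefore gives another Ising model, and the law of the old spins is unchanged. Three edges of weight $b$ appear, and $-J(b)$ is added on each pair of parents. A parent may also be negated, which only changes signs.

**Networks.** The *network* with fan-outs $R_1,\dots,R_H\le R$ has layers $0,\dots,H$. The nodes of layer $\ell$ are the words
$$(a_1,\dots,a_\ell,t_{\ell+1},\dots,t_H),\qquad a_i\in[R_i],\quad t_i\in[3].$$
Layer $0$ consists of the *inputs*. A node of layer $\ell\ge1$ is a gate whose parents are the three words of layer $\ell-1$ obtained by replacing $a_\ell$ with some $t_\ell\in[3]$. We count each node among its own ancestors. The three parents of a gate have disjoint sets of ancestors, and each node belongs to at most one triple of parents.

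**Types.** Each node $v$ has a *type* $\xi_v\in[1,3]$. In the *standard law* of the network, the inputs are independent and every node satisfies
$$\mathbb E\,x_v=m_v:=e^{-\eta\xi_v}.$$
By Lemma 2, this determines the strength of each gate from its own type and those of its parents.

**Blocks.** A *block* is a network of depth $h$ whose fan-outs all equal $R$. Its number of nodes $L$ lies in $[R^h,2R^h]$. A node of its last layer is a word in $[R]^h$, and its *rank* is the length of the final run of ones in this word. All other nodes have rank $0$. The types in a block are independent. A node of rank $r$ has type
$$\xi_v=2+w_r\zeta_v,\qquad w_r=1-\tfrac12 4^{-r},\tag{4}$$
where $\zeta_v$ has density $(1-|t|)_+$. Types are drawn once and are shared by all samples.

## 4 Theoretical analysis

### 4.1 Technical assumptions

We consider two regimes. Here $d_0$ and $C_0$ are absolute constants, fixed in the proof of Theorem 1.

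**(A1)** *Low temperature:* $d\ge d_0$ and $\beta\ge C_0\max(1,\alpha)$.

**(A2)** *Tree uniqueness:* $(d-1)\tanh\beta<1$.

Assumption (A1) does not require any parameter to grow with $p$. Assumption (A2) includes the high-temperature regime $\beta d<1$. Both allow weights of either sign.

### 4.2 Main results

We start with the identity on which the counterexample rests.

**Lemma 1 (Variance deficit).** *There is a nonnegative measure $\mu$ on $[2,6]$, of total mass $L$, with the following property. For every $n$ and every nonempty $S\subseteq[n]$, the columns of a block under its standard law satisfy*
$$\operatorname{Var}F_S=L-\int e^{-\eta|S|t}\,\mu(dt).$$
*The variance is over both the types and the samples.*

The identity is immediate with a signed measure, so the content of the lemma is that $\mu\ge0$. It allows us to define a *compensating edge*: an isolated edge with correlation $e^{-\eta t}$, where $t$ is drawn from $\mu/L$. The excess of $L/2$ such edges equals the deficit of one block, for every $S$.

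**Theorem 1 (Failure at low temperature).** *There are absolute constants $c,p_0>0$ such that, under (A1) and for $p\ge p_0$, there is a random model $Q\in\mathcal I$ that always has at least $p/4$ edges and satisfies*
$$\mathrm{TV}\big(\mathbb E[Q^{\otimes n}],\,U^{\otimes n}\big)\le p^{-c}\qquad\text{for all }n\le c\log p .$$
*Consequently $n^*(s)\ge c\log p$ for every $1\le s\le p/4$.*

*Proof outline.* A small auxiliary model draws a random word of a linear code in each sample. Networks of gates spread each bit of this word over many blocks. Across the $n$ samples, with high probability, every sign pattern in $\Omega$ is given to exactly the same number of blocks, as in an orthogonal array (Rao, 1947). The means of the $F_S$ therefore cancel. Compensating edges then make the covariances equal to those of independent coins. Finally, isolated nodes smooth out all remaining differences. $\square$

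For fixed $d,\alpha,\beta$, the graph can be recovered from $O(\log p)$ samples (Klivans & Meka, 2017). Hence, under (A1), $n^*(s)\asymp\log p$ over the whole range $1\le s\le p/4$. This contradicts (1) whenever $s=p^{1-o(1)}$. Gangrade et al. (2020) often work with subclasses of $\mathcal I$ in which the graph determines the model, and the Appendix shows that the lower bound also holds in such a subclass.

**Theorem 2 (The conjectured rate under uniqueness).** *For all $d\ge1$, $0<\alpha\le\beta$ and $1\le s\le p/8$,*
$$n^*(s)\ge\alpha^{-2}\log\Big(1+\frac{p^2}{16s^2}\Big).$$
*Under (A2), for every $s\ge1$, the test (2) has risk at most $1/4$ as soon as $n\ge C(d,\beta)\,\alpha^{-2}\log(2+p/s)$. In particular, (1) holds under (A2).*

*Proof outline.* The lower bound plants a random partial matching, following the construction of Daskalakis et al. (2019) for perfect matchings. For the upper bound, a change of $s$ edges gives a mean of order $\alpha$ to at least $s/d$ scores. Their contribution to (2) grows exponentially faster in $n$ than the fluctuations of the scores with small means. $\square$

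The counterexample relies on adding edges at unknown positions. Without additions, the temperature causes no such obstruction.

**Proposition 1 (Deletions).** *For all $d,\alpha,\beta$ there is a constant $C$ such that the following holds. If $s\ge C\sqrt p$ and the alternatives are restricted to $G(Q)\subseteq G(P)$, then two samples suffice for risk at most $1/4$. The surviving edges may change their weights.*

## 5 Conclusion and future work

Large structural changes are cheaper to detect than to learn throughout the uniqueness region. At low temperature this advantage can disappear, even when the reference model is uniform. We have not optimized $d_0$ and $C_0$, and the behavior between (A1) and (A2) remains open. So does the sharp dependence on a growing degree. Since our gates use negative couplings, it is also natural to ask whether (1) holds for ferromagnets at every temperature.

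## References

- Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*.
- Bezáková, I., Blanca, A., Chen, Z., Štefankovič, D., Vigoda, E. (2019). Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. *COLT*.
- Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*
- Daskalakis, C., Dikkala, N., Kamath, G. (2019). Testing Ising models. *IEEE Trans. Inform. Theory*.
- Daskalakis, C., Papadimitriou, C. (2015). Sparse covers for sums of indicators. *Probab. Theory Related Fields*.
- Fisher, M. E. (1967). Critical temperatures of anisotropic Ising lattices II. *Phys. Rev.*
- Gangrade, A., Nazer, B., Saligrama, V. (2020). Limits on testing structural changes in Ising models. *NeurIPS*. arXiv:2011.03678.
- Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.*
- Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*
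- Klivans, A., Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Le Bars, B., Humbert, P., Kalogeratos, A., Vayatis, N. (2020). Learning the piece-wise constant graph structure of a varying Ising model. *ICML*.
- Makur, A., Mossel, E., Polyanskiy, Y. (2020). Broadcasting on random directed acyclic graphs. *IEEE Trans. Inform. Theory*.
- Neykov, M., Liu, H. (2019). Property testing in high-dimensional Ising models. *Ann. Statist.*
- Rao, C. R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. *Suppl. J. Roy. Statist. Soc.*
- Ravikumar, P., Wainwright, M. J., Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*
- Santhanam, N., Wainwright, M. J. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory*.
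- von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.

# Appendix: Technical proofs

## Main results

The proofs rely on Lemmas 2–7, which are stated and proved afterwards.

### Proof of Lemma 1

For distinct nodes $u,v$ of the block, write $\mathbb E[x_ux_v\mid\xi]=e^{-\eta(\xi_u+\xi_v-\gamma_{uv})}$, as in Lemma 3. Let $\xi_v'$ be an independent copy of $\xi_v$, and define the signed measure
$$\mu=\sum_v\operatorname{Law}(\xi_v+\xi_v')-\sum_{u\ne v}\Big[\operatorname{Law}(\xi_u+\xi_v-\gamma_{uv})-\operatorname{Law}(\xi_u+\xi_v)\Big].\tag{5}$$
Its total mass is $L$. The samples are independent given the types, so with $k=|S|$,
$$\operatorname{Var}F_S=\sum_v\big(1-(\mathbb E m_v^k)^2\big)+\sum_{u\ne v}\Big(\mathbb E e^{-\eta k(\xi_u+\xi_v-\gamma_{uv})}-\mathbb E m_u^k\,\mathbb E m_v^k\Big).$$
Since the types are independent, this equals $L-\int e^{-\eta kt}\mu(dt)$. The laws that enter (5) with a positive sign are supported in $[2,6]$. It therefore remains to prove $\mu\ge0$. We show that the nodes of rank $r+1$ pay for all pairs whose smaller rank is $r$.

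**Bounding one pair.** Let $u\ne v$ have smaller rank $r$, and let $D=D(u,v)$ be the distance of Lemma 3. Only one node has rank $h$, so $r\le h-1$.

We claim that $D\ge r+1$. This is clear for $r=0$. For $r\ge1$, both nodes are in the last layer and their words differ in one of the first $h-r$ letters. Their common ancestors then lie in layers at most $h-r-1$, which proves the claim.

Suppose that the layer of $v$ is at least that of $u$, and condition on all types except $\xi_v$. By Lemma 3, $\gamma_{uv}$ and its derivative in $\xi_v$ are bounded by $\epsilon=10\kappa^D\le1/2$. Extend $\gamma_{uv}$ by constants outside $[1,3]$. The density $\phi$ of $\xi_v$ is at most $2$ and is $4$-Lipschitz. By a change of variables, $\xi_v-\gamma_{uv}$ has a density bounded almost everywhere by
$$(\phi(t)+4\epsilon)(1+2\epsilon)\le\phi(t)+12\epsilon .$$
Moreover $|\xi_u+\xi_v-\gamma_{uv}-4|\le w_r+1+10\kappa^{r+1}$, so $\xi_u+\xi_v-\gamma_{uv}$ lies in
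$$I_r=\big\{t:\ |t-4|\le2-\tfrac38 4^{-r}\big\}.$$
After averaging over the other types, the bracket in (5) has density at most $120\kappa^D\mathbf 1_{I_r}$.

**Summing over pairs.** At most $(2R)^D$ nodes lie at distance $D$ from a given node. The brackets of all pairs with smaller rank $r$ thus have total density at most
$$240\,L\,(2R\kappa)^{r+1}\,\mathbf 1_{I_r}.\tag{6}$$

The density of $\zeta_v+\zeta_v'$ is symmetric and unimodal, and equals $(2-|t|)^3/6$ for $1\le|t|\le2$. For $t\in I_r$ we have $|t-4|/w_{r+1}\le2-4^{-r}/8$. Hence, if $v$ has rank $r+1$, the density of $\xi_v+\xi_v'$ is at least $64^{-r}/3072$ on $I_r$. There are at least $R^{h-r-1}/2\ge LR^{-r-1}/4$ such nodes. Together they contribute density at least
$$\frac{L\,R^{-r-1}\,64^{-r}}{12288}\,\mathbf 1_{I_r}$$
to the first sum in (5). This dominates (6), because $\kappa\le R^{-10}\le10^{-7}R^{-2}$. Summing over $r=0,\dots,h-1$ gives $\mu\ge0$. $\square$

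### Proof of Theorem 1

**Construction.** Let $C_1$ be the constant of Lemma 4 and put $R=2^{\max(10,C_1)}$. Choose an absolute constant $B_0\ge28$ such that every $\eta\le e^{-B_0}$ meets the requirements of Section 3.2. Set $B=B_0\max(1,\alpha)$ and $\eta=e^{-B}$.

Put $p_h=2\cdot4^hR^{4h}L$, where $L$ is the size of a block of depth $h$. Let $h$ be the largest integer with $p_h\le p/2$, and let $\nu=\lfloor p/(2p_h)\rfloor$. For large $p$,
$$p/4<\nu p_h\le p/2,\qquad \nu\le8R^5\le2^h,\qquad 4^{h+1}R^{5h}\le p\le R^{6h}.$$
The model has four parts.

1. The source of Lemma 4.
2. For each of the $4^h$ sets $T\subseteq[2h+1]$ of odd size, $\nu$ networks of depth $6h$. Their fan-outs are $R$ for the first $4h$ layers, $1$ for the next $h$, and $R$ for the last $h$. Their inputs are distinct terminals of the source with index $T$, which is possible since $\nu3^{6h}\le2^{11h}$.
3. $\nu p_h/4$ independent compensating edges.
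4. Isolated nodes, $N$ in number, bringing the total to $p$.

Layers $5h,\dots,6h$ of each network split into $R^{4h}$ blocks, one for each prefix $(a_1,\dots,a_{5h})$. These blocks receive independent types according to (4). We call the nodes of layers $0,\dots,5h-1$ *relay nodes* and give them type $2$. All gates of the networks have the strengths prescribed by the standard law. Finally, we relabel the $p$ nodes uniformly at random. This defines $Q$.

The blocks and the compensating edges have $\nu p_h/2$ nodes each. Each relay layer of a network has at most $9^hR^{4h}$ nodes, while the blocks of that network have at least $R^{5h}$. So the number $M_0$ of relay nodes satisfies $M_0\le5h(9/R)^hp$. The source has at most $R^h$ nodes. Hence $N\ge p/4$ for large $p$.

Each block has at least $3L/2$ edges and is accompanied by $L/2$ compensating edges on average. Thus $Q$ has at least $\nu p_h>p/4$ edges.

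By (3), $Q$ is an Ising model, and its degrees are at most $d_0:=2R+5$. We check its weights.

- By Lemma 2, gate strengths lie in $[B/7,B/5]$.
- An edge between two parents is a sum of between $1$ and $R$ terms $\pm J(b)$ of the same sign, and coincides with no other edge.
- A compensating edge has weight $\frac12\log\coth(\eta t/2)\in[B/3,B]$.
- The remaining edges belong to the source and have weight $B$.

All weights therefore have absolute value in $[B/28,RB]$. With $C_0=RB_0$, (A1) gives $Q\in\mathcal I$.

**Comparison with independent coins.** Take $n=h$, so that $K=2^h$. Smaller values of $n$ follow by discarding samples. Both laws are invariant under permutations of the columns, so it suffices to compare the multisets of columns. We modify the law in five steps, each of which costs $O(2^{-h})$ in total variation. The columns of the isolated nodes serve as the list $Z$ in Lemma 5.

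*Step 1: remove the source.* Replace the columns of all source nodes, except the network inputs, by fresh uniform columns. By Lemma 5(a), this costs at most $R^h\sqrt{K/N}\le2^{-h}$.

*Step 2: idealize the inputs.* The remaining columns depend on the source only through the inputs. In each sample, replace the law of the inputs by the ideal law of Lemma 4. This costs at most $h4^{-h}$.

Write $\boldsymbol\sigma_T=(\sigma_T^1,\dots,\sigma_T^n)\in\Omega$. Gates commute with a global sign change. So the columns of a network with index $T$ are now $\boldsymbol\sigma_T$ times the columns of a network under its standard law. These standard networks are independent of each other and of the seeds.

The map $T\mapsto\boldsymbol\sigma_T$ is affine over $\mathbb F_2$. It is onto if the $2h$ independent uniform vectors $\boldsymbol\sigma_{\{a\}}\boldsymbol\sigma_{\{2h+1\}}$, $a\le2h$, generate the group $\Omega$. By a union bound over the nontrivial characters, this fails with probability at most $2^h4^{-h}$. From now on we fix seeds for which the map is onto. Every element of $\Omega$ then multiplies the same number of networks.

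*Step 3: remove the relay nodes.* Consider the list of relay columns and a nonempty $S$. Since $\sum_{\omega\in\Omega}\chi_S(\omega)=0$, we have $\mathbb EF_S=0$. The relay types are deterministic, and $|a^k-a'^k|\le n|a-a'|$ for $a,a'\in[-1,1]$ and $k\le n$. Lemma 3(b) therefore gives $\mathbb EF_S^2\le nM_0$. The same bounds hold for $M_0$ fresh uniform columns.

By Cauchy–Schwarz and Parseval, the histogram of either list is within $\ell_1$ distance $(\sum_{S\ne\emptyset}F_S^2)^{1/2}$ of the constant $M_0/K$. On average, one multiset can thus be turned into the other by at most $\sqrt{KnM_0}$ changes. By Lemma 5(a), replacing the relay columns by fresh ones costs at most
$$K\sqrt{nM_0/N}=O\big(h\,(36/R)^{h/2}\big)=O(2^{-h}).$$

*Step 4: separate the blocks.* Fix the types. The inputs of the blocks form layer $5h$. Since the preceding $h$ fan-outs equal $1$, these nodes have no common ancestors above layer $4h$. They are therefore independent given layers $0,\dots,4h$. By Lemma 3(a), the conditional mean of each is within $\kappa^h$ of its mean, in expectation. Making them independent, with the same means, costs at most $np\kappa^h\le hR^{-4h}$. The blocks are now independent, and each has its standard law up to a fixed sign pattern.

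*Step 5: exchange groups.* Divide the blocks and compensating edges into independent groups. Each group has $K$ blocks, one for each sign pattern, and $KL/2$ compensating edges. It has $M=2KL\le4(2R)^h$ columns.

Let $S,S'$ be nonempty and put $\mu_S=\int e^{-\eta|S|t}\mu(dt)$. For one compensating edge, the symmetry under flipping any single sample gives
$$\mathbb EF_S=0,\qquad \mathbb EF_SF_{S'}=(2+2\mu_S/L)\,\mathbf 1\{S=S'\}.$$
Multiplying a block by $\omega$ multiplies $\mathbb EF_S$ by $\chi_S(\omega)$, and multiplies $\operatorname{Cov}(F_S,F_{S'})$ by $\chi_{S\triangle S'}(\omega)$. Summing over $\omega$ and using Lemma 1, a whole group satisfies $\mathbb EF_S=0$ and
$$\mathbb EF_SF_{S'}=\big[K(L-\mu_S)+K(L+\mu_S)\big]\mathbf 1\{S=S'\}=M\,\mathbf 1\{S=S'\}.$$
Since $M^2K\le N/2$, Lemma 5(b) applies. We replace the groups by uniform columns one at a time. The total cost is at most
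$$\frac pM\Big(\frac{M^2K}{N}\Big)^{3/2}\le\frac{8M^2K^{3/2}}{\sqrt p}=O\big(2^{5h/2}R^{-h/2}\big)=O(2^{-h}).$$

All columns are now independent and uniform. Since $h\ge\log p/(6\log R)$, the total variation bound follows. Every test of $U$ then has risk at least $1-p^{-c}$, which gives the bound on $n^*(s)$. $\square$

**Models determined by their graphs.** Take $n=h$ and draw $m=2^{np}p^2$ independent copies of $Q$. By Cauchy–Schwarz, the average of their $n$-fold products is at expected total variation distance at most $\frac12\sqrt{2^{np}/m}=1/(2p)$ from $\mathbb E[Q^{\otimes n}]$. The graph of $Q$ is a uniform relabeling of a fixed graph with at least $p/16$ isolated edges, so it is uniform over at least $\lfloor p/16\rfloor!$ graphs. Since $n\le(\log_2p)/50$, we have $m^2=o(\lfloor p/16\rfloor!)$. Some realization therefore has pairwise distinct graphs and a mixture at distance $o(1)$ from $U^{\otimes n}$.

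### Proof of Theorem 2

**Lower bound.** Let $P=U$. Let $Q$ be a uniformly random matching with $s$ edges of weight $\alpha$, and put $\rho=\tanh\alpha$. For two such matchings, the inner product of their likelihood ratios under $U$ is $\prod(1+\rho^{\text{length}})$. The product runs over the cycles of their union, and a common edge counts as a cycle of length two. With $z=(1+\rho^2)^n-1$, we get
$$1+\chi^2\big(\mathbb E[Q^{\otimes n}]\,\|\,U^{\otimes n}\big)\le\mathbb E\,(1+z)^{\#\text{cycles}}.$$

Fix the first matching. At most $(2s)^\ell/(2\ell)$ possible alternating cycles use $\ell$ of its edges. The second matching contains $k$ given disjoint edges with probability at most $(8s/p^2)^k$. Expanding $(1+z)^{\#\text{cycles}}$ over sets of disjoint cycles bounds the right-hand side by
$$\exp\Big(z\sum_{\ell\ge1}\frac{(16s^2/p^2)^\ell}{2\ell}\Big)\le\exp(16zs^2/p^2).$$
If $z\le p^2/(16s^2)$, every test has risk at least $1-\frac12\sqrt{e-1}>1/4$. Since $z\le e^{n\alpha^2}-1$, the lower bound follows.

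**Upper bound.** Let the data come from $Q\in\mathcal I$, put $g_e=\mathbb E_Qy_e$, and assume $n\lambda^2\ge11$. Call $e$ *light* if $|g_e|\le10\lambda$, and *heavy* otherwise. Call it *strong* if $|g_e|\ge100\lambda$.

*Light pairs.* By convexity, $\mathbb E\Phi_e=(1+\lambda g_e)^n+(1-\lambda g_e)^n-2\ge0$. Fix one of the two signs, and put $u_e=1\pm\lambda g_e$ and $C_{ee'}=\operatorname{Cov}_Q(y_e,y_{e'})\in[-1,1]$. For light $e,e'$, the covariance of the corresponding products in $\Phi_e$ and $\Phi_{e'}$ has absolute value
$$\big|(u_eu_{e'}+\lambda^2C_{ee'})^n-(u_eu_{e'})^n\big|\le|C_{ee'}|\,(u_eu_{e'}+\lambda^2)^n\le|C_{ee'}|\exp(21\lambda^2n).$$
By Lemma 7, the sum of $\Phi_e$ over light pairs has standard deviation at most $\tau/10$.

If $Q=P$, all pairs are light and all $\Phi_e$ are centered, so the test rejects with probability at most $0.01$. Under an alternative, the light sum is at least $-\tau$ with probability at least $0.99$.

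*Heavy pairs.* Call $e$ *typical* if the sample mean of $y_e$ is within $\lambda$ of $g_e$. By Hoeffding's inequality, each pair is typical with probability at least $0.99$. By Markov's inequality, with probability at least $0.96$, at least half of the heavy pairs and at least half of the strong pairs are typical.

We always have $\Phi_e\ge-2$. For a typical pair, the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ gives
$$\Phi_e\ge\exp\big(n\lambda(|g_e|-2\lambda)\big)-2 .$$
By Lemma 6, there are at least $s/d$ strong pairs. Hence
$$\sum_{e\text{ heavy}}\Phi_e\ \ge\sum_{e\text{ heavy, typical}}\Big[\exp\big(n\lambda(|g_e|-2\lambda)\big)-4\Big]\ \ge\ \frac{s}{4d}\exp(98\lambda^2n),$$
since every term of the middle sum is positive. This exceeds $2\tau$ once $\exp(87\lambda^2n)>160\,d\sqrt\Lambda\,p/s$. The risk is then at most $0.06$. Both conditions on $n$ hold under the hypothesis of the theorem. $\square$

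### Proof of Proposition 1

Let $P=P_\theta$ and $Q=P_{\theta'}$, and let $\mathcal N_i$ be the set of neighbors of $i$ in $G(P)$. Put $r_i(x)=x_i-\tanh(\theta_i\cdot x)$. Given samples $x,x'$, define
$$Y_i=r_i(x)\,r_i(x')\,\mathbf 1\{x_{\mathcal N_i}=x'_{\mathcal N_i}\}.$$
We reject if $\sum_iY_i>\tau':=40\sqrt{(d+1)p}$.

Since $G(Q)\subseteq G(P)$, the mean of $Y_i$ given all spins of both samples outside $i$ is
$$\bar Y_i=\big(\tanh(\theta_i'\cdot x)-\tanh(\theta_i\cdot x)\big)^2\,\mathbf 1\{x_{\mathcal N_i}=x'_{\mathcal N_i}\}\ge0 .$$
The variables $Y_i-\bar Y_i$ have variance at most $16$, and are uncorrelated for distinct nodes that are not adjacent in $G(P)$. So $|\sum_i(Y_i-\bar Y_i)|\le\tau'$ with probability at least $0.99$. Under the null, every $\bar Y_i$ vanishes.

Under an alternative, we can greedily select at least $s/d^3$ endpoints of deleted edges whose sets $\mathcal N_i$ are disjoint. For such a node, $\bar Y_i\ge\psi^2\alpha^2$ if both samples equal a fixed sign pattern of $\theta_i'-\theta_i$ on $\mathcal N_i$. Given all other spins, this has probability at least $q=(1+e^{2\beta d})^{-2d}$. Thus $\sum_i\bar Y_i$ stochastically dominates $\psi^2\alpha^2\operatorname{Bin}(\lceil s/d^3\rceil,q)$. If $C$ is large enough, it exceeds $2\tau'$ with probability at least $0.99$. $\square$

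## Supplementary lemmas

Put $f_b(y)=\tanh(b(y_1+y_2+y_3))$, and let $\dot f_b$ be its derivative in $b$. We identify functions on $\{-1,1\}^3$ with their multilinear extensions, and write $\partial_a$ for the derivative in $y_a$.

**Lemma 2 (One gate).** *Let $y_1,y_2,y_3$ be independent spins with means in $[e^{-3\eta},e^{-\eta}]$. For each $\xi\in[1,3]$ there is a unique $b>0$ with $\mathbb Ef_b(y)=e^{-\eta\xi}$. It satisfies*
$$\eta/4\le e^{-6b}\le4\eta,\qquad |db/d\xi|\le1,$$
*and $\sum_a\mathbb E(\partial_ag(y))^2\le\kappa^2$ for $g\in\{f_b,\dot f_b\}$.*

*Proof.* Let $\pi_k$ be the probability that exactly $k$ parents equal $-1$. Then $\mathbb Ef_b=A_3\tanh3b+A_1\tanh b$, with $A_3=\pi_0-\pi_3$ and $A_1=\pi_1-\pi_2$. Each parent equals $-1$ with probability in $[\eta/3,2\eta]$, so
$$A_3=1-O(\eta),\qquad0\le A_1=O(\eta),\qquad 0\le1-A_1-A_3=O(\eta^2).$$
Thus $\mathbb Ef_b$ increases from $0$ to $1-O(\eta^2)$, and the solution exists and is unique. It satisfies
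$$1-e^{-\eta\xi}=(1-A_1-A_3)+A_3(1-\tanh3b)+A_1(1-\tanh b).$$
All three terms are nonnegative, so $1-\tanh3b\le4\eta$. Since $e^{-2t}\le1-\tanh t\le2e^{-2t}$, we get $e^{-6b}\le4\eta$. The last term is then $O(\eta^{4/3})$, which gives $1-\tanh3b\ge\eta/2$ and $e^{-6b}\ge\eta/4$. The derivative of $\mathbb Ef_b$ in $b$ is at least $3A_3(1-\tanh3b)\ge\eta$, and so $|db/d\xi|\le1$.

Finally, $0\le\partial_af_b\le1$, and $\partial_af_b\le e^{-2b}$ when the other two parents equal $1$. Also $|\dot f_b|\le12e^{-2b}$. Both sums of squares are therefore $O(\eta^{2/3})$, which is at most $\kappa^2=\eta^{1/2}$. $\square$

In a network, let $\ell_v$ be the layer of $v$, and let $\mathcal F_\ell$ be generated by the spins of layers $0,\dots,\ell$. If $u$ and $v$ have a common ancestor, let $\ell$ be the highest layer containing one, and put $D(u,v)=\ell_u+\ell_v-2\ell$. Otherwise put $D(u,v)=\infty$. Nodes at distance $D$ are joined by a walk of $D$ parent–child steps. So at most $(R+3)^D\le(2R)^D$ nodes lie at distance $D$ from a given node.

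**Lemma 3 (Correlations in a network).** *Fix the types and consider the standard law.*

*(a) For $\ell\le\ell_v$, we have $\operatorname{Var}\mathbb E[x_v\mid\mathcal F_\ell]\le6\eta\,\kappa^{2(\ell_v-\ell)}$.*

*(b) We have $|\operatorname{Cov}(x_u,x_v)|\le6\eta\,\kappa^{D(u,v)}$. In particular $\sum_u|\operatorname{Cov}(x_u,x_v)|\le1$.*

*(c) Let $u\ne v$ with $\ell_u\le\ell_v$, and define $\gamma_{uv}$ by $\mathbb Ex_ux_v=m_um_ve^{\eta\gamma_{uv}}$. Then $|\gamma_{uv}|$ and $|\partial\gamma_{uv}/\partial\xi_v|$ are at most $10\kappa^{D(u,v)}$.*

*Proof.* (a) If $\ell_v=\ell$, the variance is $1-m_v^2\le6\eta$. Otherwise let $y$ be the parents of $v$ and put $\bar y=\mathbb E[y\mid\mathcal F_\ell]$. The parents have disjoint sets of ancestors. They are therefore independent given $\mathcal F_\ell$, and $\bar y_1,\bar y_2,\bar y_3$ are independent. For $g\in\{f_b,\dot f_b\}$ we thus have $\mathbb E[g(y)\mid\mathcal F_\ell]=g(\bar y)$. The Efron–Stein inequality, Jensen's inequality and Lemma 2 give
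$$\operatorname{Var}g(\bar y)\le\sum_a\mathbb E(\partial_ag(\bar y))^2\operatorname{Var}\bar y_a\le\kappa^2\max_a\operatorname{Var}\bar y_a.\tag{7}$$
Induction on $\ell_v$, with $g=f_b$, proves (a).

(b) The cases $u=v$ and $D=\infty$ are immediate. Otherwise assume $\ell_u\le\ell_v$, and let $\ell<\ell_v$ be the highest layer with a common ancestor. Given $\mathcal F_\ell$, the spin $x_u$ is independent of the parents $y$ of $v$. By Cauchy–Schwarz, (a) and (7),
$$|\operatorname{Cov}(x_u,g(y))|\le6\eta\,\kappa^{D(u,v)}\qquad\text{for }g\in\{f_b,\dot f_b\}.\tag{8}$$
Taking $g=f_b$ proves the first claim. The second follows from $6\eta\sum_{D\ge0}(2R\kappa)^D\le1$.

(c) The node $v$ is not an ancestor of $u$, so $\xi_v$ affects the law of $(x_u,x_v)$ only through the strength of the gate $v$. By (8) and $|db/d\xi|\le1$, both $\operatorname{Cov}(x_u,x_v)$ and its derivative in $\xi_v$ are at most $6\eta\kappa^D$ in absolute value. Since $m_um_v\ge1-6\eta$, the ratio $w=\operatorname{Cov}(x_u,x_v)/(m_um_v)$ and its derivative are at most $8\eta\kappa^D$ in absolute value. The claim follows from $\gamma_{uv}=\eta^{-1}\log(1+w)$. $\square$

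**Lemma 4 (The source).** *There is an absolute integer $C_1$ such that, for all sufficiently small $\eta$ and all $h\ge1$, there is an Ising model with at most $2^{C_1h}$ nodes and degree at most $C_1$ that has the following properties.*

*(a) Each weight has absolute value $B=\log(1/\eta)$, $b$ or $J(b)$, where $b$ is the strength given by Lemma 2 when all four types equal $2$.*

*(b) It has pairwise non-adjacent terminals $(T,j)$, indexed by the sets $T\subseteq[2h+1]$ of odd size and by $j\le2^{11h}$. Their joint law is within total variation $4^{-h}$ of the ideal law of $(\sigma_T\,\varepsilon_{T,j})_{T,j}$. Here $\sigma_T=\prod_{a\in T}\sigma_a$, the seeds $\sigma_a$ are uniform signs, the $\varepsilon_{T,j}$ are signs of mean $m=e^{-2\eta}$, and all these signs are independent.*

*Proof.* There is an absolute $d_1$ such that, for every large even $V$, some $d_1$-regular graph on $V$ vertices has at least $|A|$ edges leaving each vertex set $A$ with $|A|\le V/2$ (Bollobás, 1988). Take $2h+1$ disjoint copies, with all weights equal to $B$. Let $\sigma_a$ be the majority sign in copy $a$, with ties broken by a fixed vertex. The $\sigma_a$ are independent and uniform.

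Put $\delta=10^{-3}$. The probability that the minority in a given copy has size at least $\delta V$ is at most $2^Ve^{-2B\delta V}\le2^{-V}$. Fix a configuration in which this happens in no copy.

Each terminal will be the root of its own tree of gates of strength $b$. For now, let each leaf be an independent uniform vertex of the appropriate copy. A leaf in copy $a$ differs from $\sigma_a$ with probability at most $\delta$. A gate differs from the majority of its parents with probability at most $e^{-2b}$, which we may assume is at most $\delta/3$.

*Computing $\sigma_T$.* We use the identity
$$y_1y_2y_3=\operatorname{Maj}\big(-\operatorname{Maj}(y_1,y_2,y_3),\ \operatorname{Maj}(y_1,y_2,-y_3),\ y_3\big).$$
If its seven arguments come from separate trees with error probability at most $\delta$, the result has error probability at most $8\delta$. A further gate on three independent copies has error probability at most $3(8\delta)^2+\delta/3\le\delta$. Multiplying in two seeds at a time, we obtain a tree with at most $21^h$ leaves that computes $\sigma_T$ with error probability at most $\delta$.

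*Making the noise uniform.* Feed independent copies of this tree into a complete ternary tree of gates of depth $20h$, whose root is the terminal. Error probabilities stay at most $\delta$, because $3\delta^2+\delta/3\le\delta$.

For a node of this ternary tree, let $\bar y$ be $\sigma_T$ times its mean given the choice of leaves. The three parents of a gate have independent values $\bar y_1,\bar y_2,\bar y_3$, and the gate has value $f_b(\bar y_1,\bar y_2,\bar y_3)$. Also $f_b(m,m,m)=m$. Replace the three arguments by $m$ one at a time. Each partial derivative that appears is nonnegative, is independent of the argument being replaced, and has mean at most $e^{-2b}+2\delta\le1/6$. So $\mathbb E|\bar y-m|$ is at least halved at each level, and is at most $2\cdot2^{-20h}$ at a terminal.

*Fixing the leaves.* Given the leaves and the configuration of the copies, the $2^{13h}$ terminals are independent. On average over the choice of leaves, their joint law is therefore within $(2h+1)2^{-V}+2^{-7h}$ of the ideal law.

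There are at most $k=(2^{13}\cdot3^{20}\cdot21)^h$ leaves. Take $V$ to be a sufficiently large even constant multiple of $(d_1+1)k^2$. With probability at least $1/2$, all leaves are then distinct and pairwise non-adjacent. Some such choice has error at most twice the average, and hence at most $4^{-h}$. Fix it. No two edges introduced by (3) coincide, and none coincides with an edge of a copy. The claims on size, degrees and weights follow. $\square$

The next lemma is a moment-matching bound of the kind used for sums of independent indicators (Daskalakis & Papadimitriou, 2015). We write $\langle A,Z\rangle$ for the multiset of entries of two lists.

**Lemma 5 (Smoothing by isolated nodes).** *Let $Z$ be a list of $N$ independent uniform columns. Let $A,A'$ be lists of $M$ columns, jointly independent of $Z$.*

*(a) If $\Delta$ is the least number of entries to change to turn the multiset $A$ into the multiset $A'$, then*
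$$\mathrm{TV}\big(\langle A,Z\rangle,\langle A',Z\rangle\big)\le\sqrt{K/N}\;\mathbb E\Delta .$$

*(b) Suppose that the entries of $A'$ are independent and uniform, and that $A$ satisfies $\mathbb EF_S=0$ and $\mathbb EF_SF_{S'}=M\mathbf 1\{S=S'\}$ for all nonempty $S,S'$. If $M^2K\le N/2$, the same distance is at most $(M^2K/N)^{3/2}$.*

*Proof.* Shuffle $(A,Z)$ uniformly. By Parseval, the $\chi^2$-divergence of the result from the uniform law on $\Omega^{M+N}$ is the sum of the squared means of the nontrivial characters. At most $((M+N)K)^j$ characters involve exactly $j$ positions. Given the shuffle, such a character has mean zero unless all $j$ positions hold entries of $A$. This has probability at most $(M/(M+N))^j$. These characters therefore contribute at most $(M^2K/N)^j$, and nothing if $j>M$.

(a) Taking $M=1$ shows that $\langle a,Z\rangle$ is within $\frac12\sqrt{K/N}$ of a multiset of independent uniform columns, for every fixed $a$. So changing one entry costs at most $\sqrt{K/N}$. Condition on $(A,A')$ and change the entries one at a time.

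(b) The means with $j=1$ are proportional to $\mathbb EF_S=0$. Those with $j=2$ are proportional to $\mathbb EF_SF_{S'}-\mathbb EF_{S\triangle S'}=0$, where $F_\emptyset=M$. Hence $\chi^2\le2(M^2K/N)^3$, and we conclude with $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. $\square$

**Lemma 6 (Changed edges bias the scores).** *If $P,Q\in\mathcal I$ and $|G(P)\triangle G(Q)|\ge s$, then at least $s/d$ ordered pairs $e$ satisfy $|\mathbb E_Qy_e|\ge100\lambda$.*

*Proof.* Let $P=P_\theta$ and $Q=P_{\theta'}$. The symmetric difference has maximum degree at most $2d$, so it touches at least $s/d$ nodes. For such a node $i$, the vector $v=\theta_i'-\theta_i$ has at most $2d$ nonzero entries, and $\|v\|_\infty\ge\alpha$. We apply the mean value theorem to the score, as Le Bars et al. (2020) do at a change-point:
$$2\sum_{j\ne i}v_j\,\mathbb E_Qy_{(i,j)}=\mathbb E_Q\big[(v\cdot x)\big(\tanh(\theta_i'\cdot x)-\tanh(\theta_i\cdot x)\big)\big]\ge\psi\,\mathbb E_Q(v\cdot x)^2\ge\psi^2\|v\|_\infty^2 .$$
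The last step uses $\operatorname{Var}_Q(x_j\mid x_{-j})\ge\psi$. Hence some $j$ satisfies $|\mathbb E_Qy_{(i,j)}|\ge\psi^2\alpha/(4d)=100\lambda$. $\square$

**Lemma 7 (Covariances of the scores).** *Under (A2), there is $\Lambda=\Lambda(d,\beta)$ such that $\sum_{e,e'}|\operatorname{Cov}_Q(y_e,y_{e'})|\le\Lambda p^2$ for all $P,Q\in\mathcal I$.*

*Proof.* Let $W_{uv}$ be the sum of $(\tanh\beta)^{\text{length}}$ over the self-avoiding paths from $u$ to $v$ in $G(Q)$, with $W_{uu}=1$. By (A2), the row sums of $W$ are bounded in terms of $d$ and $\beta$. We claim that, for every list of an even number of nodes,
$$\big|\mathbb E_Q\,x_{u_1}\cdots x_{u_{2k}}\big|\le\sum_{\text{pairings of }[2k]}\ \prod_{\text{pairs }\{a,a'\}}W_{u_au_{a'}}.\tag{9}$$

After pairing off repetitions, we may assume that the nodes are distinct and form a set $A$. The comparison inequality of Ginibre (1970) states that $|\mathbb E_{\theta'}\prod_{u\in A}x_u|\le\mathbb E_{|\theta'|}\prod_{u\in A}x_u$, where $|\theta'|$ is taken entrywise. Give an edge set the weight $\prod\tanh|\theta'_{uv}|$. The last expectation is the total weight of the edge sets whose odd-degree vertices are exactly $A$, divided by the total weight of those with no odd-degree vertex. A set of the first kind is an edge-disjoint union of self-avoiding paths pairing $A$ and a set of the second kind. This proves (9), as in Fisher (1967).

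Let $\mathcal N[i]$ be the closed neighborhood of $i$ in $G(P)$. Put $\widetilde W_{ij}=\sum_{u\in\mathcal N[i],\,v\in\mathcal N[j]}W_{uv}$. This symmetric matrix also has bounded row sums. The function $\frac12(x_i-\tanh(\theta_i\cdot x))$ is odd and bounded by $1$. It is thus a combination of at most $2^d$ monomials of odd degree in the spins of $\mathcal N[i]$, with coefficients in $[-1,1]$.

Consequently, $y_{(i,j)}y_{(k,l)}$ expands into a bounded number of monomials. Each is a product of four groups of odd size, lying in $\mathcal N[i],\mathcal N[j],\mathcal N[k],\mathcal N[l]$. In every pairing, each group is linked to another group. Each term of (9) is therefore at most a constant times the product of $\widetilde W$ along a spanning forest of the four groups with at most two trees. Summing over $i,j,k,l$ gives $\sum_{e,e'}|\mathbb E_Qy_ey_{e'}|=O(p^2)$. The same argument with two groups gives $\sum_e|\mathbb E_Qy_e|=O(p)$. Together these bounds prove the lemma. $\square$
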